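# A short proof of finite termination of Harker and Pang's method near a b-regular solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischer and Kanzow proved that Harker and Pang's Newton method for the linear complementarity problem reaches a b-regular solution in one step, provided that the current iterate is close enough to it and the nonlinear Newton equation is solvable. We give a direct proof which uses no generalized Jacobian and no Newton matrix. It rests on the fact that the Newton point and the solution satisfy the same principal subsystem of $Mx+q=0$. The proof also removes the solvability assumption and yields an explicit neighbourhood. The same reasoning gives Fischer and Kanzow's one-step theorem for the Newton method that uses a nonsingular element of the generalized Jacobian.

*Keywords:* linear complementarity problems; Newton's method; b-regularity; finite termination

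## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $\mathrm{LCP}(q,M)$ asks for a pair $(x,y)\in\mathbb R^{2n}$ with

$$y=Mx+q,\qquad x\ge 0,\qquad y\ge 0,\qquad x^Ty=0 .$$

Its solutions correspond to the zeros of

$$H(x):=\min\{x,\,Mx+q\}, \tag{1}$$

where the minimum is taken in each component. Building on Pang [10], Harker and Pang [7] applied a damped Newton method to (1) and asked whether it terminates finitely. The main result of Fischer and Kanzow [5, Theorems 12 and 13] answers this question. Suppose that a solution is b-regular, as every solution is when $M$ is nondegenerate. Then the method reaches it in one step from any sufficiently close iterate at which the Newton equation is solvable. The purpose of this paper is to prove that result more simply, and without the solvability assumption.

The proof in [5] goes through an auxiliary Newton method in $2n$ variables, based on generalized Jacobians. It has four parts:

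1. The linearization is shown to be exact near the solution, by a distinction of five cases.
2. All matrices in the B-subdifferential at the solution are shown to be nonsingular.
3. Nonsingularity is extended to a neighbourhood by general properties of the B-subdifferential.
4. From a solution of Harker and Pang's nonlinear Newton equation, a matrix is constructed for which the auxiliary method takes the same step.

The shortest alternative known to us uses the principle that, near a zero of a piecewise affine map, every active piece vanishes at that zero. This idea goes back to Kojima and Shindo [9]; see Griewank et al. [6, Section 5] for a concise statement. It shortens parts 1 and 3. However, it concerns a linear Newton equation whose matrix is assumed to be nonsingular, so parts 2 and 4 must still be supplied for the pieces of $H$. Our proof replaces both by one observation: the Newton point is complementary, so its support tells us which principal subsystem to look at.

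Some further works are closely related. Writing the Newton equation in terms of the new point is customary in the active-set view of such methods; see Hintermüller, Ito and Kunisch [8] and Ben Gharbia and Gilbert [1]. Complementarity of the Newton point is noted in [5, Section 5], although it is not used in the proofs there. Our support argument adapts the classical proof that an LCP with a nondegenerate matrix has only finitely many solutions, see Cottle, Pang and Stone [3, Section 3.6]. Roubal [11] recently proved one-step exactness of a different, coderivative-based method for affine box-constrained problems with a nondegenerate matrix. Finally, Sun, Han and Zhao [12] also answered Harker and Pang's question. We have not been able to examine their proof, so the comparison above does not cover it, and we claim no priority over it.

Section 2 states the definitions and the algorithm. Section 3 contains the whole proof of the main result and uses no cited theorem. Section 4 derives the results of [5] on the auxiliary method, and Section 5 closes with some remarks.

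We write $\mathcal I:=\{1,\dots,n\}$. For $J,K\subseteq\mathcal I$, the symbols $u_J$ and $M_{JK}$ denote the corresponding subvector and submatrix. The norm is Euclidean, and the empty matrix has determinant $1$.

## 2 Background and Algorithm

Throughout the paper, $z^*=(x^*,y^*)$ is a solution of $\mathrm{LCP}(q,M)$. It partitions $\mathcal I$ into the sets

$$\alpha:=\{i\mid x_i^*>0=y_i^*\},\qquad \beta:=\{i\mid x_i^*=0=y_i^*\},\qquad \gamma:=\{i\mid x_i^*=0<y_i^*\}.$$

**Definition 1** *The solution $z^*$ is* b-regular *if $M_{\delta\delta}$ is nonsingular whenever $\alpha\subseteq\delta\subseteq\alpha\cup\beta$. The matrix $M$ is* nondegenerate *if $M_{\delta\delta}$ is nonsingular for every $\delta\subseteq\mathcal I$.*

With $y:=Mx+q$, the B-derivative (directional derivative) of $H$ at $x$ is

$$BH(x;d)_i=\begin{cases}(Md)_i&\text{if }x_i>y_i,\\ d_i&\text{if }x_i<y_i,\\ \min\{d_i,(Md)_i\}&\text{if }x_i=y_i.\end{cases}\tag{2}$$

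**Algorithm 1** *(Harker and Pang [7], in the form treated in [5])*

(S.0) Select $x^0\in\mathbb R^n$ and $\rho,\sigma\in(0,1)$. Put $k:=0$.

(S.1) Stop if $H(x^k)=0$.

(S.2) Find a solution $d^k$ of the Newton equation

$$H(x^k)+BH(x^k;d)=0. \tag{3}$$

(S.3) Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with $\|H(x^k+td^k)\|^2\le(1-\sigma t)\|H(x^k)\|^2$.

(S.4) Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one and return to (S.1).

## 3 Finite Termination

We will work in the set

$$U:=\{(x,y)\in\mathbb R^{2n}\mid x_i>y_i\text{ for }i\in\alpha,\quad x_i<y_i\text{ for }i\in\gamma\}.$$

It is open and contains $z^*$. Hence $(x,Mx+q)\in U$ for all $x$ sufficiently close to $x^*$.

**Lemma 2** *Let $z^*$ be b-regular. If*

$$v=Mu+q,\qquad v_\alpha=0,\qquad u_\gamma=0,\qquad u_iv_i=0\quad(i\in\mathcal I),$$

*then $u=x^*$.*

**Proof.** Put $\delta:=\alpha\cup\{i\mid u_i\ne0\}$. Since $u_\gamma=0$, we have $\alpha\subseteq\delta\subseteq\alpha\cup\beta$. Both $u$ and $x^*$ vanish outside $\delta$, while both $v$ and $y^*$ vanish on $\delta$. Therefore

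$$M_{\delta\delta}u_\delta=-q_\delta=M_{\delta\delta}x^*_\delta ,$$

and the nonsingularity of $M_{\delta\delta}$ gives $u=x^*$. □

**Theorem 3** *Let $z^*$ be a b-regular solution of $\mathrm{LCP}(q,M)$, and let $(x^k,Mx^k+q)\in U$. Then (3) has exactly one solution, namely $d^k=x^*-x^k$. Moreover, either $x^k=x^*$ or Algorithm 1 produces $x^{k+1}=x^*$.*

**Proof.** Put $y^k:=Mx^k+q$, $u:=x^k+d$ and $v:=Mu+q=y^k+Md$. By (2), equation (3) reads

$$\begin{cases}v_i=0&\text{if }x_i^k>y_i^k,\\ u_i=0&\text{if }x_i^k<y_i^k,\\ \min\{u_i,v_i\}=0&\text{if }x_i^k=y_i^k.\end{cases}\tag{4}$$

As $(x^k,y^k)\in U$, the equations with index in $\alpha\cup\gamma$ are $v_\alpha=0$ and $u_\gamma=0$. The pair $(u,v)=(x^*,y^*)$ satisfies these. It also satisfies those with index in $\beta$, because there $x_i^*=y_i^*=0$. Conversely, each line of (4) implies $u_iv_i=0$, so by Lemma 2 there is no other solution.

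If $H(x^k)=0$, then $d=0$ solves (3), and so $x^k=x^*$. Otherwise (S.3) accepts $t=1$, since $H(x^k+d^k)=H(x^*)=0$. □

Theorem 3 contains Theorem 13 of [5]. It also contains Theorem 12 of [5], since every solution is b-regular when $M$ is nondegenerate. The following example shows that, in general, the neighbourhood cannot be enlarged.

**Example 4** Let $n=1$, $M=(-1)$, $q=2$ and $z^*=(0,2)$. The hypothesis on $x^k$ in Theorem 3 says that $x^k<1$. For $x^k=1$, system (4) has the two solutions $u=0$ and $u=2$. For $x^k>1$, its only solution is $u=2\ne x^*$.

## 4 Application to Fischer and Kanzow's Algorithm

The auxiliary method of [5] was not needed above, but the same substitution proves its termination properties. The method works with

$$F(z):=\begin{pmatrix}Mx+q-y\\ \min\{x,y\}\end{pmatrix},\qquad z=(x,y)\in\mathbb R^{2n},$$

where $y=Mx+q$ is no longer required. The B-subdifferential $\partial_BF(z)$ consists of all limits of Jacobians of $F$ at points of differentiability tending to $z$. Its convex hull is Clarke's generalized Jacobian $\partial F(z)$, see [2]. A strict inequality between $x_i$ and $y_i$ persists near $z$, so each $G\in\partial F(z)$ has the form

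$$G=\begin{pmatrix}M&-I\\ D&I-D\end{pmatrix},\qquad D=\operatorname{diag}(a_1,\dots,a_n),\quad a_i\in[0,1], \tag{5}$$

with $a_i=0$ if $x_i>y_i$ and $a_i=1$ if $x_i<y_i$. For $G\in\partial_BF(z)$, all $a_i$ lie in $\{0,1\}$.

**Algorithm 2** *(Fischer and Kanzow [5])* Run Algorithm 1 with $F$ and $z^k\in\mathbb R^{2n}$ in place of $H$ and $x^k$. In (S.2), select a nonsingular $G_k\in\partial F(z^k)$ and let $d^k$ solve $F(z^k)+G_kd=0$.

Let $z\in U$ and $G\in\partial F(z)$. Then $\min\{x_i,y_i\}=a_ix_i+(1-a_i)y_i$ for all $i$, with $a_i=0$ on $\alpha$ and $a_i=1$ on $\gamma$. In terms of $(u,v):=z+d$, the equation $F(z)+Gd=0$ therefore becomes

$$v=Mu+q,\qquad v_\alpha=0,\qquad u_\gamma=0,\qquad a_iu_i+(1-a_i)v_i=0\quad(i\in\beta). \tag{6}$$

By the definition of $\alpha$, $\beta$ and $\gamma$, the pair $z^*$ solves (6). This gives Theorem 4 of [5].

**Theorem 5** *Let $z^*$ be any solution of $\mathrm{LCP}(q,M)$, let $z^k\in U$, and let $G_k\in\partial F(z^k)$ be nonsingular. Then either $z^k=z^*$ or Algorithm 2 produces $z^{k+1}=z^*$.*

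**Proof.** The Newton equation has a unique solution, and by (6) this solution is $d^k=z^*-z^k$. If $F(z^k)=0$, then $d^k=0$. Otherwise the full step is accepted, since $F(z^*)=0$. □

It remains to recover the sufficient conditions for nonsingularity. A square matrix is a *P-matrix* if all its principal minors are positive. The solution $z^*$ is *R-regular* if $M_{\alpha\alpha}$ is nonsingular and

$$S:=M_{\beta\beta}-M_{\beta\alpha}M_{\alpha\alpha}^{-1}M_{\alpha\beta}$$

is a P-matrix. Part (b) below follows the Schur complement argument of [5]. It uses this theorem of Fiedler and Pták [4]: if $A$ is a P-matrix and $p_i(Ap)_i\le0$ for all $i$, then $p=0$.

**Theorem 6** *Let $z\in U$.*

*(a) If $z^*$ is b-regular, then every $G\in\partial_BF(z)$ is nonsingular.*

*(b) If $z^*$ is R-regular, then every $G\in\partial F(z)$ is nonsingular.*

**Proof.** The solution set of (6) is $z^*+\ker G$. It therefore suffices to show that (6) implies $u=x^*$, because then $v=y^*$ as well.

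(a) All $a_i$ lie in $\{0,1\}$, so (6) gives $u_iv_i=0$ for every $i$. Hence Lemma 2 applies.

(b) Put $p:=u-x^*$, so that $Mp=v-y^*$. By (6), $p_\gamma=0$ and $(Mp)_\alpha=0$. Thus $p_\alpha=-M_{\alpha\alpha}^{-1}M_{\alpha\beta}p_\beta$, and consequently $u_\beta=p_\beta$ and $v_\beta=Sp_\beta$. For $i\in\beta$, a convex combination of $u_i$ and $v_i$ vanishes, so $u_iv_i\le0$. Since $S$ is a P-matrix, we obtain $p_\beta=0$ and then $p=0$. □

Taking $z=z^*$ gives Theorems 9 and 10 of [5]. The global statements in [5, Theorems 5 and 6] also follow.

**Corollary 7** *Let $z\in\mathbb R^{2n}$. If $M$ is nondegenerate, then every $G\in\partial_BF(z)$ is nonsingular. If $M$ is a P-matrix, then every $G\in\partial F(z)$ is nonsingular.*

**Proof.** Neither set of matrices depends on $q$, so we may take $q=0$ and $z^*=0$. Then $\beta=\mathcal I$, $U=\mathbb R^{2n}$ and $S=M$, and Theorem 6 applies. □

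## 5 Final Remarks

The proof of the main result consists of the substitution (4) and Lemma 2. Its ingredients are classical. The saving comes from applying b-regularity directly to the Newton point, so that the nonlinear equation (3) never has to be represented by a Newton matrix.

The statement improves on [5] in two respects. First, solvability of (3) near the solution follows from b-regularity alone, whereas [5] dispenses with this assumption only for P-matrices and R-regular solutions. Second, the neighbourhood is explicit in all cases. Let $\mu$ be the smallest positive component of $z^*$, with $\mu=\infty$ if there is none. Since $x_i-y_i$ differs from $x_i^*-y_i^*$ by at most $\sqrt2\,\|z-z^*\|$, the set $U$ contains the open ball of radius $\mu/\sqrt2$ around $z^*$. The radius in [5] is $\mu/3$, subject to an unspecified further reduction under b- or R-regularity.

The argument also covers variants of Algorithm 1. For $i\in\beta$, it does not matter which of the three equations in (4) is imposed. Step (S.3) may be replaced by any rule that accepts the full step whenever this step ends at a zero of $H$. As in [5], the termination results are local: they do not assert that the iterates enter $U$ from an arbitrary starting point.
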